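# How Many Moments Does Outlier-Robust Wasserstein DRO Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust Wasserstein DRO hedges against distributions that lie near the observed data and belong to a prescribed family. Consider sub-Gaussian data in $\mathbb R^d$, an $\varepsilon$-fraction of outliers, and Lipschitz losses of $k$ linear features. The exact sub-Gaussian family gives excess risk of order $\varepsilon\sqrt{k+\log(1/\varepsilon)}$. The convex reformulation of Nietert, Goldfeld, and Shafiee constrains only the $d^2$ second moments and gives $\sqrt{k\varepsilon}$.

We determine how far this gap can be closed by constraining the expectations of $N$ *arbitrary measurable* test functions. For $N=d^\alpha$ with $\alpha\ge2$ and $d$ large, the best excess risk is, up to absolute constants,
$$\sqrt{k+j}\;\varepsilon^{1-1/(2j)},\qquad j=\min\{\lfloor\alpha/2\rfloor,\lceil\log(1/\varepsilon)\rceil\}.$$
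Thus monomials are optimal test functions. Improving the order $\sqrt{k\varepsilon}$ takes $d^{4-o(1)}$ test functions, and reaching the sub-Gaussian rate takes $d^{\Theta(\log(1/\varepsilon))}$. For $k=1$, we find the trade-off for all $N,d,\varepsilon$ up to logarithmic factors, and we extend the lower bounds to lifted families and to hinge-loss classification. All lower bounds are unconditional.

## 1 Introduction

Distributionally robust optimization (DRO) selects the decision with the smallest worst-case risk over a set of plausible distributions. When the observed distribution $\tilde\mu$ suffers from both local perturbations and gross outliers, Nietert, Goldfeld, and Shafiee [1] propose solving
$$\inf_{\ell\in\mathcal L}\ \sup_{\nu\in\mathcal H:\ \mathsf W_1^\varepsilon(\tilde\mu,\nu)\le\rho}\mathbb E_\nu[\ell].\tag{OR-WDRO}$$
Here $\mathsf W_1^\varepsilon$ is a Wasserstein distance that may discard an $\varepsilon$-fraction of mass, and $\mathcal H$ is a family known to contain the clean distribution. Without $\mathcal H$, the discarded mass could reappear arbitrarily far away.

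The choice of $\mathcal H$ governs both accuracy and cost. The risk bounds of [1] improve when $\mathcal H$ encodes lighter tails. Their convex reformulations, however, describe $\mathcal H$ by finitely many expectations, each of which contributes a dual multiplier. They treat two such families, which bound the second-moment matrix in trace and in operator norm. They leave reformulations beyond bounded covariance as an open direction.

Higher moments are a natural next step, but there are about $d^4$ fourth moments. One might hope to get by with fewer test functions by using exponentials, indicators, random projections, or neural networks. We show that no such choice does substantially better than monomials.

### 1.1 Contributions

We study families that are intersections of $M$ constraints, each restricting the expectations of $N$ test functions to a convex set. The test functions may be unbounded and discontinuous. They may also depend on auxiliary random variables, in which case we call the family *lifted*.

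For $k=1$, Proposition 1 and Theorem 1 show that the optimal excess risk is
$$\Phi(N)=\min_{1\le i\le\lceil\log(1/\varepsilon)\rceil}\ \varepsilon^{1-\frac1{2i}}\sqrt{\max\bigl\{1,\ d/N^{1/(2i)}\bigr\}}$$
for $M\ge d$, up to factors logarithmic in $M$, $N$, and $1/\varepsilon$. Since $M$ enters only through its logarithm, many small constraints cannot replace one large constraint.

The curve $\Phi$ has long flat stretches. On these, Theorem 2 removes the logarithmic factors. For unlifted families, it also determines the dependence on $k$. This yields the rate in the abstract, and shows that the covariance program of [1] has the optimal dependence on $k$ and $\varepsilon$ among all unlifted families of size $d^\alpha$ with $\alpha<4$. Theorem 3 extends the lower bounds for $k=1$ to linear classification, even if the test functions are designed for that task.

### 1.2 Related Work

**Distributionally robust optimization.** Moment ambiguity sets are classical [5], and lifting by auxiliary random variables is developed in [6]. Cristi, Russo, and Zhang [7] prove impossibility results using distinct univariate laws that share all their polynomial moments. Sub-Gaussian laws are determined by their moments, and our obstruction comes instead from the dimension. Follow-up work to [1] gives efficient filtering algorithms under bounded covariance [2], and better rates for isotropic data or, for mean estimation, under certifiably bounded moments [3]. We do not assume isotropy.

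**Robust statistics.** The rate $\varepsilon^{1-1/(2j)}$ from moments of order $2j$ is well known [8, 9]. Diakonikolas, Hopkins, Pensia, and Tiegel [10] showed that these moments have sum-of-squares certificates for every sub-Gaussian law. Our upper bound is a routine use of such moment bounds. The contribution here is the lower bounds.

Earlier evidence of hardness either assumes the small-set expansion hypothesis [11] or concerns statistical queries [12, 13] and the sum-of-squares hierarchy [14]. The closest results are [12, 13], from which we borrow the idea of hiding outliers in a random direction while matching low-order moments. They do not imply our bounds. A statistical query is bounded and is answered approximately, whereas a moment constraint may be unbounded and is evaluated exactly.

**Size of convex formulations.** Fawzi [15] and Song and Parrilo [16] bound the number of small cones needed to approximate the semidefinite cone. Like them, and like Klartag and Regev [17] on the sphere, we use hypercontractivity to control the low-degree components of a bounded function. The results of [15, 16] allow auxiliary variables shared between constraints, but concern only quadratic forms. Our conclusion is analogous to the optimality of sum-of-squares relaxations for constraint satisfaction [18] and to the staircase behavior of random-feature approximation [19].

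## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $1\le k\le d$, and $0<\varepsilon\le0.49$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For positive integers $N,M,i$, put
$$\Lambda=\lceil\log(1/\varepsilon)\rceil,\qquad \lambda=\log(64MN),\qquad d_i=\min\{d,N^{1/(2i)}\}.$$
Thus $\Phi(N)=\min_{1\le i\le\Lambda}\varepsilon^{1-1/(2i)}\sqrt{d/d_i}$. The centered sub-Gaussian class is
$$\mathcal G=\bigl\{\mu\in\mathcal P(\mathbb R^d):\ \mathbb E_\mu Z=0,\ \ \mathbb E_\mu e^{\langle a,Z\rangle^2}\le2\ \text{ for all }\|a\|=1\bigr\}.$$

**Outlier-robust Wasserstein distance.** Let $\mathsf W_1^\varepsilon(\mu,\nu)=\inf\{\mathsf W_1(\mu',\nu):\|\mu'-\mu\|_{\mathrm{TV}}\le\varepsilon\}$. We use two facts from [4] and [1, Appendix A]. First, this quantity is the infimal cost of transporting a submeasure of $\mu$ of mass $1-\varepsilon$ to a submeasure of $\nu$. Second,
$$\mathsf W_1^{2\varepsilon}(\mu,\nu)\le\mathsf W_1^\varepsilon(\mu,\tilde\mu)+\mathsf W_1^\varepsilon(\tilde\mu,\nu).$$
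We call $\nu$ a *Huber contamination* of $\mu$ if $\nu\ge(1-\varepsilon)\mu$. In that case $\mathsf W_1^\varepsilon(\mu,\nu)=0$.

**Moment families.** Fix a Polish space $\mathcal U$, a Borel map $F:\mathbb R^d\times\mathcal U\to\mathbb R^N$, and a convex set $K\subseteq\mathbb R^N$. The associated *moment constraint of size $N$* is
$$\bigl\{\mathrm{Law}(Z):\ \text{for some joint law of }(Z,U),\ F(Z,U)\text{ is integrable and }\mathbb EF(Z,U)\in K\bigr\}.$$
This is a convex set of distributions. An *$(N,M)$-family* is an intersection of at most $M$ such constraints, each with its own $F$, $K$, and $U$. It is *unlifted* if no $F$ depends on $U$, and *valid* if it contains $\mathcal G$.

The two tractable families of [1] are unlifted, with $M=1$ and with $N=1$ and $N\le d^2$, respectively. Any linear matrix inequality of order $b$ in the expectations of test functions has size at most $b^2$. A support restriction costs one test function. Constraints that share auxiliary variables count as a single constraint of their combined size.

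## 3 Outlier-Robust WDRO over Moment Families

We work in the population model of [1] and give the learner the mean of the clean distribution. This only strengthens the lower bounds.

**Setting A:** Fix $\rho\ge0$ and a valid family $\mathcal H$.

1. Nature picks $\mu\in\mathcal G$ and a class $\mathcal L$ of $1$-Lipschitz losses, each depending on at most $k$ linear features of the data.
2. The learner receives $\mathcal L$ and a distribution $\tilde\mu$ with $\mathsf W_1^\varepsilon(\tilde\mu,\mu)\le\rho$.
3. The learner returns a minimizer $\hat\ell$ of (OR-WDRO).

Let $\mathsf R_k(\mathcal H)$ be the supremum of the excess risk $\mathbb E_\mu[\hat\ell]-\inf_{\ell\in\mathcal L}\mathbb E_\mu[\ell]$ over all such instances and minimizers.

### 3.1 Excess Risk Bounds

With $N$ test functions, one can record all moments of degree $2i$ in $\lfloor d_i\rfloor$ coordinates. Splitting the coordinates into groups of that size gives our benchmark. Proofs for this section are in Appendix B.

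**Proposition 1 (Monomial families).** *For all $N,i\ge1$, there is a valid unlifted $(N,d)$-family with*
$$\mathsf R_k(\mathcal H)\lesssim\rho+\sqrt{k+i}\ \varepsilon^{1-\frac1{2i}}\sqrt{d/d_i}\qquad\text{for every }k.$$
*If $N\ge d^{2i}$, a single constraint suffices. The best choice of $i\le\Lambda$ gives $\mathsf R_1(\mathcal H)\lesssim\rho+\sqrt\Lambda\,\Phi(N)$.*

**Remark 1 (Semidefinite form).** By [10, Theorem 1.6], there is an absolute constant $C$ such that $(Ci)^i\|a\|^{2i}-\mathbb E_\mu\langle a,Z\rangle^{2i}$ is a sum of squares in $a$ for every $\mu\in\mathcal G$. The sets $K$ in Proposition 1 can therefore be made semidefinite representable at a constant-factor cost in risk.

### 3.2 A Lower Bound for Arbitrary Test Functions

**Theorem 1 (Size–risk trade-off).** *For all $N,M\ge1$ and $\rho\ge0$, every valid $(N,M)$-family satisfies*
$$\mathsf R_1(\mathcal H)\gtrsim\frac{\Phi(N)}{\log(64MN)}.$$

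For $N\le\varepsilon^{-2}$, we have $\Phi(N)\gtrsim\varepsilon\sqrt d$, so the risk grows with the dimension even for a loss of one feature. For $d^2\le N\le\varepsilon^2d^4$, we have $\Phi(N)=\sqrt\varepsilon$, which the covariance constraint already achieves.

The proof places the clean data on a sphere and draws outliers from a Poisson kernel tilted along a random line. The kernel damps spherical harmonics geometrically in their degree. In degree $2i$, the test functions of one constraint span at most $\min\{N,d^{2i}\}$ dimensions, which limits their response to the outliers. The Hahn–Banach theorem then reproduces this response *exactly* by a bounded reweighting of the clean law. A valid constraint must accept that reweighting, and convexity forces it to accept the outliers too.

**Remark 2 (Other observation models).** Every hard instance in this paper consists of a clean law $\mu$ and a Huber contamination $\nu\in\mathcal H$, with $\tilde\mu=\nu$. We use only that $\nu$ lies in the ambiguity set. The lower bounds therefore hold for the one-sided distance used in the reformulations of [1]. They also hold for samples from $\nu$ whenever $\rho$ covers the sampling error.

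## 4 Sharp Rates and Low-Dimensional Features

The logarithm in Theorem 1 matters when $\varepsilon$ is fixed and $d$ grows. We remove it by cancelling the low-degree harmonics of the outliers before applying hypercontractivity. Proofs for this section are in Appendix C.

**Theorem 2 (Sharp lower bound).** *Let $1\le j\le\Lambda$ be an integer, and suppose that*
$$\max\{1,\varepsilon^2N\}\le\left(\frac{d\,\varepsilon^{1/j}}{\lambda^2(k+j)}\right)^{2j+2}.\tag{1}$$
*Let $\mathcal H$ be a valid $(N,M)$-family. If either (a) $k=1$, or (b) $\mathcal H$ is unlifted, then for every $\rho\ge0$,*
$$\mathsf R_k(\mathcal H)\gtrsim\sqrt{k+j}\ \varepsilon^{1-\frac1{2j}}.$$

Proposition 1 attains this bound at $\rho=0$ with $N=d^{2j}$. Condition (1) allows $N$ to be nearly $d^{2j+2}$, so the two results determine the risk at every polynomial size from $d^2$ on.

**Corollary 1 (Optimal risk at polynomial size).** *Fix $k$, $\varepsilon$, and $\alpha\ge2$. Let $\rho=0$, $N=\lfloor d^\alpha\rfloor$, $\log M\le d^{o(1)}$, and $j=\min\{\lfloor\alpha/2\rfloor,\Lambda\}$. For all sufficiently large $d$,*
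$$\inf_{\mathcal H}\mathsf R_k(\mathcal H)\asymp\sqrt{k+j}\ \varepsilon^{1-\frac1{2j}},$$
*where the infimum is over valid unlifted $(N,M)$-families. For $k=1$, the same holds with lifted families included.*

Since the constants are uniform in $j$, we can also find the size needed to match the exact sub-Gaussian family.

**Corollary 2 (Size needed for the sub-Gaussian rate).** *For each $A\ge1$, there are $c_A,\varepsilon_A>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_A$ and $k+\Lambda+\log M\le d^{1/5}$. Let $\mathcal H$ be a valid $(N,M)$-family, unlifted if $k>1$. Then*
$$\mathsf R_k(\mathcal H)\le A\,\varepsilon\sqrt{k+\Lambda}\quad\Longrightarrow\quad N\ge d^{\,c_A\log(1/\varepsilon)}.$$
*Conversely, one unlifted constraint of size $d^{2\Lambda}$ achieves $\mathsf R_k(\mathcal H)\lesssim\rho+\varepsilon\sqrt{k+\Lambda}$.*

## 5 Linear Classification

Setting A asks one family to serve every loss class, as the families of [1] do. The obstruction persists when the family is designed for a fixed class. We show this for the hinge loss, which is also used in the experiments of [1]. For $(x,y)\in\mathbb R^d\times\{\pm1\}$, let
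$$\ell_\beta(x,y)=[\,T-y\langle\beta,x\rangle\,]_+,\qquad\|\beta\|\le1,\qquad T=3\sqrt{\log(1/\varepsilon)}.$$
These losses are convex in $\beta$ and $1$-Lipschitz in $x$. Let $\mathcal G^\pm$ consist of the laws with a uniform label and an $x$-marginal in $\mathcal G$. Test functions may now depend on the label.

**Theorem 3 (A fixed loss class).** *Let $\mathcal H\supseteq\mathcal G^\pm$ be an $(N,M)$-family. Let $\Psi$ be either $\Phi(N)/\lambda$, or $\sqrt j\,\varepsilon^{1-1/(2j)}$ for some $j\le\Lambda$ satisfying (1) with $k=1$. Suppose that $\Psi\ge C\varepsilon\sqrt\Lambda$ for a sufficiently large absolute constant $C$. Then there are $\mu\in\mathcal G^\pm$ and a Huber contamination $\tilde\mu$ of $\mu$ such that, for every $\rho\ge0$, every minimizer of (OR-WDRO) over $\{\ell_\beta\}$ has excess risk $\gtrsim\min\{1,\Psi\}$.*

The cap at $1$ is natural, since the decision $\beta=0$ has excess risk at most $1$. The proof is in Appendix D.

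## 6 Concluding Remarks

For sub-Gaussian data, moment constraints improve the tractable bound of [1] only in steps, and each step costs a factor of about $d^2$ in size. No choice of test functions avoids this cost.

Our lower bounds concern (OR-WDRO) over valid moment families, and do not cover every learning algorithm. The factor $\sqrt k$ in Theorem 2 is proved only for unlifted families. Between the flat stretches of $\Phi$, we have not determined the exact dependence on $k$ and $\log M$, or the optimal risk when $M<d$.

## Appendix A: Preliminary Results

### A.1 Harmonic Analysis on the Sphere

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Unmarked integrals, densities, and $L^p$ norms refer to $\sigma$. Write $f_n$ for the projection of $f\in L^2$ onto the spherical harmonics of degree $n$, a space of dimension at most $d^n$. We use three standard facts.

First, if $\theta$ is uniform on $\mathbb S^{n-1}$ and $\|a\|\le1$, comparison with Gaussian moments gives
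$$\mathbb E\exp(tn\langle a,\theta\rangle^2)\le(1-2t)^{-1/2},\qquad0\le t<1/2.\tag{2}$$

Second, a spherical harmonic $f$ of degree $2i$ satisfies the hypercontractive inequality [20]
$$\|f\|_p\le(p-1)^i\|f\|_2,\qquad p\ge2.\tag{3}$$

Third, for $\|x\|<1$, the Poisson kernel $P_x(\theta)=(1-\|x\|^2)/\|\theta-x\|^d$ is a bounded probability density. For unit $v$ and $f\in L^2$, it satisfies $\int fP_{rv}=\sum_nr^nf_n(v)$ [21]. Applying this to harmonics of degrees one and two shows that $P_x$ has mean $x$ and covariance $(1-\|x\|^2)I_d/d$.

For a $k$-dimensional subspace $V$, let $A_Vf$ be the average of $f$ over the unit sphere of $V$. Let $q_r$ be the average of $P_{rv}$ over unit vectors $v\in V$. The density $q_r$ is even, and
$$\int fq_r=\sum_{i\ge0}r^{2i}A_Vf_{2i}.\tag{4}$$
From now on, set $R=\sqrt d/8$.

**Lemma 1 (Small tilts have light tails).** *If $j\ge0$, $0\le r<1$, $dr^2\le4(k+j)$, and $\|a\|=1$, then $\int e^{R^2\langle a,\theta\rangle^2}q_r\le3e^{j/8}$.*

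*Proof.* Let $\theta$ have density $P_x$, and put $\omega=(\theta-x)/\|\theta-x\|$. By the solid angle formula, the map $\theta\mapsto\omega$ sends $\langle\theta-x,\theta\rangle\|\theta-x\|^{-d}\,d\sigma$ to $\sigma$. Since
$$2\langle\theta-x,\theta\rangle=\|\theta-x\|^2+1-\|x\|^2\ge1-\|x\|^2,$$
the law of $\omega$ has density at most $2$. For $x=rv$, the bound $\|\theta-x\|\le2$ gives
$$R^2\langle a,\theta\rangle^2\le2R^2r^2\langle a,v\rangle^2+8R^2\langle a,\omega\rangle^2\le\frac j8+\frac k8\langle a,v\rangle^2+\frac d8\langle a,\omega\rangle^2.$$
Apply (2) to $\omega$ conditionally on $v$, and then to $v$. The integral is at most $2e^{j/8}(3/4)^{-1}\le 3e^{j/8}$. ∎

### A.2 A Subspace That Few Test Functions Detect

**Lemma 2 (Random subspace).** *Let $E_1,\dots,E_M\subseteq L^1$ be linear spaces of dimension at most $N+1$, and let $0\le r<1$. There are a symmetric set $S\subseteq\mathbb S^{d-1}$ and a $k$-dimensional subspace $V$ such that $\int_Sq_r\ge7/8$, every $f\in\bigcup_mE_m$ is essentially bounded on $S$, and*
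$$\bigl|A_V(f\mathbf 1_S)_{2i}\bigr|\le(11\lambda^2d_i)^i\,\|f\|_1\qquad\text{for all }f\in\textstyle\bigcup_mE_m\text{ and }i\ge1.\tag{5}$$

*Proof.* We first remove the points where the test functions are large. Choose an Auerbach basis of each $E_m$, that is, a basis of $L^1$-unit vectors whose coordinate functionals have norm one. Let $b$ be the sum of the absolute values of all these basis functions. Then $\int b\le2MN$, and $|f|\le b\|f\|_1$ almost everywhere for each $f\in E_m$. Set
$$S=\{\theta:\ b(\theta)\le e^\lambda\text{ and }b(-\theta)\le e^\lambda\}.$$
Markov's inequality gives $\sigma(S^c)\le1/16$.

Take $f\in E_m$ with $\|f\|_1=1$, and write $g=f\mathbf 1_S$. Since $\|g\|_1\le1$ and $\|g\|_\infty\le e^\lambda$, we have $\|g\|_{\lambda/(\lambda-1)}\le e$. By Hölder's inequality and (3),
$$\|g_{2i}\|_2^2=\int g\,g_{2i}\le e\|g_{2i}\|_\lambda\le e\lambda^i\|g_{2i}\|_2.$$
Hence $\|g_{2i}\|_2\le e\lambda^i$.

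Now draw $V$ uniformly at random. The space $\{(f\mathbf 1_S)_{2i}:f\in E_m\}$ has dimension at most $\min\{N+1,d^{2i}\}\le2d_i^{2i}$. Let $(\varphi_l)$ be an orthonormal basis of it, and put
$$\Gamma_{m,i}(V)=\Bigl(\sum_l(A_V\varphi_l)^2\Bigr)^{1/2}.$$
A uniform unit vector in a uniform subspace has law $\sigma$. Jensen's inequality and (3) therefore give $(\mathbb E|A_V\varphi_l|^\lambda)^{1/\lambda}\le\lambda^i$. By the triangle inequality in $L^{\lambda/2}$,
$$(\mathbb E\,\Gamma_{m,i}^\lambda)^{1/\lambda}\le\sqrt2\,(\lambda d_i)^i.$$
Markov's inequality and a union bound show that $\Gamma_{m,i}\le\sqrt2(e\lambda d_i)^i$ for all $m$ and $i$, except with probability at most $M\sum_{i\ge1}e^{-i\lambda}\le1/32$.

Finally, $\mathbb E_Vq_r\equiv1$, so $\int_{S^c}q_r\le1/8$ with probability at least $1/2$. Fix $V$ for which both events hold. Cauchy–Schwarz gives
$$|A_Vg_{2i}|\le\|g_{2i}\|_2\,\Gamma_{m,i}(V)\le\sqrt2\,e\,(e\lambda^2d_i)^i\le(11\lambda^2d_i)^i.\qquad∎$$

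### A.3 Hiding Outliers in a Moment Family

Fix a valid family $\mathcal H=\bigcap_m\mathcal H_m$. For a bounded probability density $u$, let $\mu[u]$ be the law of $Z=\xi R\theta$, where $\theta$ has density $u$ and $\xi$ is an independent uniform sign. This law is centered.

Call $u$ *accepted* if $\mu[u]\in\mathcal H$, and *clean* if $\mu[u]\in\mathcal G$. Both properties are preserved under mixtures, and clean densities are accepted. By (2),
$$\int\bigl(e^{R^2\langle a,\theta\rangle^2}-1\bigr)\le\frac1{50}\qquad\text{for }\|a\|=1.\tag{6}$$
In particular, every probability density $u\le2$ is clean.

Since $\mu[1]\in\mathcal H_m$, there is a joint law of $(Z,U)$ with $Z\sim\mu[1]$ and $\mathbb EF_m(Z,U)\in K_m$. Realize it by drawing $\theta\sim\sigma$, then $Z=\xi R\theta$, then $U$ given $Z$. Define
$$w_m(\theta)=\mathbb E[F_m(Z,U)\mid\theta],\qquad E_m=\operatorname{span}\{1,w_{m,1},\dots,w_{m,N}\}\subseteq L^1.$$
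Reweighting this joint law by $u(\theta)$ shows that
$$\int uw_m\in K_m\quad\Longrightarrow\quad\mu[u]\in\mathcal H_m.\tag{7}$$
We always apply Lemma 2 to these spaces $E_m$.

**Lemma 3 (Exact moment matching).** *Let $D$ be a bounded function with $|\int fD|\le\frac12\|f\|_1$ for all $f\in\bigcup_mE_m$.*

1. *For each $m$, there is $g_m$ with $|g_m|\le1/2$ and $\int fg_m=\int fD$ for all $f\in E_m$.*
2. *If $D\ge-1/2$, then $u=1+\frac12(D-\int D)$ is accepted.*

*Proof.* By Hahn–Banach, the functional $f\mapsto\int fD$ on $E_m$ extends to $L^1$ with norm at most $1/2$. Its representative in $L^\infty$ is $g_m$.

For the second claim, $1\in E_m$ gives $\int g_m=\int D\in[-\frac12,\frac12]$. Thus
$$u_m'=1+D-g_m\qquad\text{and}\qquad u_m''=1-\int D+g_m$$
are probability densities. The first satisfies $\int u_m'w_m=\int w_m\in K_m$, so $\mu[u_m']\in\mathcal H_m$ by (7). The second is at most $2$, so it is clean. Their average is $u$ for every $m$. Since each $\mathcal H_m$ is convex, $\mu[u]$ lies in all of them. ∎

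### A.4 From Hidden Outliers to Excess Risk

**Lemma 4 (Two-loss reduction).** *Let $\mathcal H$ be valid, and let $V$ be a $k$-dimensional subspace with orthogonal projection $\Pi_V$.*

1. *If $\nu\in\mathcal H$ is a boundedly supported Huber contamination of $\mu\in\mathcal G$, then $\mathsf R_k(\mathcal H)\ge\mathbb E_\nu\|\Pi_VZ\|-\mathbb E_\mu\|\Pi_VZ\|$.*
2. *We always have $\mathsf R_k(\mathcal H)\gtrsim\varepsilon\sqrt{k+\Lambda}$.*
3. *Suppose that $u=h+\eta\mathbf 1_Sq_r$ is accepted, where $0<\eta\le\varepsilon$, $h\ge0$, and $h/\int h$ is clean. If $\int_Sq_r\ge7/8$ and $r\sqrt d\ge64\sqrt k$, then $\mathsf R_k(\mathcal H)\ge\eta r\sqrt d/32$.*

*Proof.* For the first claim, let $\ell(z)=\|\Pi_Vz\|$, and assume that $\mathbb E_\mu\ell<\mathbb E_\nu\ell$. Take $\tilde\mu=\nu$ and $\mathcal L=\{\ell,c\}$, where $c$ is a constant strictly between these expectations. The ambiguity set contains $\nu$, so (OR-WDRO) selects $c$. Its excess risk is $c-\mathbb E_\mu\ell$. Now let $c\uparrow\mathbb E_\nu\ell$.

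For the second claim, take $\mu=\delta_0$. Obtain $\nu$ by moving mass $\varepsilon$ uniformly onto the sphere in $V$ of radius $\frac12\sqrt{k+\log(1/\varepsilon)}$. By (2), $\mathbb E_\nu e^{\langle a,Z\rangle^2}\le1+\sqrt2\,\varepsilon^{3/4}\le2$. Hence $\nu\in\mathcal G\subseteq\mathcal H$, and the first claim applies.

For the third claim, take $\mu=\mu[h/\int h]$ and $\nu=\mu[u]\ge(1-\varepsilon)\mu$. Under $P_{rv}$, Chebyshev's inequality gives $\langle\theta,v\rangle\ge r/2$ with probability at least $1-4/(dr^2)\ge7/8$. Therefore $\int_S\|\Pi_V\theta\|q_r\ge3r/8$. Also $\mathbb E_\mu ZZ^\top\preceq I_d$, so $\mathbb E_\mu\ell\le\sqrt k\le Rr/8$. It follows that
$$\mathbb E_\nu\ell-\mathbb E_\mu\ell=\eta\int_S\bigl(R\|\Pi_V\theta\|-\mathbb E_\mu\ell\bigr)q_r\ge\frac{\eta Rr}4=\frac{\eta r\sqrt d}{32}.\qquad∎$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 1

Partition the coordinates into $G=\lceil d/\lfloor d_i\rfloor\rceil\le\min\{d,4d/d_i\}$ groups, each of size at most $d_i$. For each group, impose
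$$\mathbb E_\nu\langle a,Z\rangle^{2i}\le i!\,\|a\|^{2i}\qquad\text{for all }a\text{ supported on the group}.$$
This is a convex condition on the expectations of at most $d_i^{2i}\le N$ monomials. It holds on $\mathcal G$ because $e^{x^2}\ge1+x^{2i}/i!$. Let $\mathcal H$ be the intersection of these constraints. If $N\ge d^{2i}$, then $G=1$.

For $\nu\in\mathcal H$, the Minkowski and Cauchy–Schwarz inequalities give $\mathbb E_\nu\langle a,Z\rangle^{2i}\le i!\,G^i\|a\|^{2i}$ for all $a\in\mathbb R^d$. Let $\Pi$ be a rank-$k$ orthogonal projection, and average over $a\sim\mathcal N(0,\Pi)$. This gives
$$(2i-1)!!\ \mathbb E_\nu\|\Pi Z\|^{2i}\le i!\,G^i(k+2i)^i,$$
and hence $(\mathbb E_\nu\|\Pi Z\|^{2i})^{1/(2i)}\le\sqrt{G(k+2i)}$.

Each $\ell\in\mathcal L$ satisfies $|\ell(z)-\ell(0)|\le\|\Pi z\|$ for some such $\Pi$. Each $\nu$ in the ambiguity set satisfies $\mathsf W_1^{2\varepsilon}(\mu,\nu)\le2\rho$. Use the Lipschitz bound on the transported mass, and Hölder's inequality on the two remainders of mass $2\varepsilon$. We obtain
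$$\mathbb E_\nu\ell-\mathbb E_\mu\ell\le2\rho+2(2\varepsilon)^{1-\frac1{2i}}\sqrt{G(k+2i)}.$$
Since $\mu$ belongs to the ambiguity set, $\mathbb E_\mu\hat\ell\le\sup_\nu\mathbb E_\nu\hat\ell\le\sup_\nu\mathbb E_\nu\ell$ for every $\ell\in\mathcal L$. The result follows. ∎

### B.2 Proof of Theorem 1

Write $\Phi=\Phi(N)$. By definition, $\varepsilon^{1/i}d_i\le\varepsilon^2d/\Phi^2$ for $i\le\Lambda$. For $i>\Lambda$, we have $\varepsilon^{1/i}d_i\le d_\Lambda\le e\,\varepsilon^{1/\Lambda}d_\Lambda$. Choose
$$r^2=\frac{\Phi^2}{120\lambda^2\varepsilon^2d}.$$
Then $r<1$, because $\Phi^2\le e\varepsilon^2d$. Since $11e/120<1/4$,
$$\varepsilon\,(11\lambda^2d_ir^2)^i\le4^{-i}\qquad\text{for all }i\ge1.$$

If $r\sqrt d<64$, then $\Phi/\lambda\lesssim\varepsilon$, and Lemma 4(2) proves the theorem. Otherwise, take $S$ and $V$ from Lemma 2 with $k=1$, and set $D=\frac\varepsilon2\mathbf 1_Sq_r$. By (4) and (5), every $f\in E_m$ satisfies
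$$\Bigl|\int fD\Bigr|\le\frac12\Bigl(\varepsilon+\sum_{i\ge1}4^{-i}\Bigr)\|f\|_1\le\frac12\|f\|_1.$$
Lemma 3(2) shows that
$$u=1-\frac\varepsilon4\int_Sq_r+\frac\varepsilon4\mathbf 1_Sq_r$$
is accepted. Lemma 4(3), with constant $h$ and $\eta=\varepsilon/4$, gives $\mathsf R_1(\mathcal H)\ge\varepsilon r\sqrt d/128\gtrsim\Phi/\lambda$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 2

Let $B$ be a sufficiently large absolute constant, and set
$$\kappa=B^{-j},\qquad t=\frac{\varepsilon^{-1/j}}B,\qquad s^2=\frac{k+j}d,\qquad r^2=ts^2.$$
Thus $\varepsilon t^j=\kappa$, and
$$\varepsilon r\sqrt d=B^{-1/2}\sqrt{k+j}\ \varepsilon^{1-\frac1{2j}}.\tag{8}$$
If $t<4096$, the claimed bound is at most a constant times $\varepsilon\sqrt{k+\Lambda}$, so Lemma 4(2) suffices. We therefore assume $t\ge4096$. This gives $r\sqrt d\ge64\sqrt k$ and $\varepsilon\le\kappa$.

Condition (1) reads $\max\{1,\varepsilon^2N\}\le(B\lambda^2r^2)^{-(2j+2)}$. Hence $B\lambda^2r^2\le1$, so $r<1$ and $s\le1/64$. Moreover,
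$$\varepsilon\sqrt N\,(B\lambda^2r^2)^i\le1\qquad\text{for all }i>j.\tag{9}$$
Take $S$ and $V$ from Lemma 2 for this $r$.

**Step 1: Cancelling the low degrees.** Put $r_l^2=s^2l/j$ for $l=0,\dots,j$. Let $\pi_0,\dots,\pi_j$ be the Lagrange polynomials for the nodes $r_0^2,\dots,r_j^2$. For $x\ge s^2$,
$$\sum_l|\pi_l(x)|\le\sum_l\frac{(jx/s^2)^j}{l!\,(j-l)!}=\frac{(2jx/s^2)^j}{j!}\le(2ex/s^2)^j.$$
Define $c_l=\varepsilon\pi_l(r^2)+\kappa\pi_l(4s^2)$. Then
$$\sum_l|c_l|\le\kappa\bigl((2e)^j+(8e)^j\bigr)\le28^j\kappa.$$
Set
$$Q=\varepsilon q_r+\kappa q_{2s}-\sum_lc_lq_{r_l},\qquad D=\mathbf 1_SQ.$$
The term $\kappa q_{2s}$ is included to keep $Q$ bounded below in Step 4.

By (4), for $f\in E_m$,
$$\int fD=\sum_{i\ge0}b_i\,A_V(f\mathbf 1_S)_{2i},\qquad b_i=\varepsilon r^{2i}+\kappa(2s)^{2i}-\sum_lc_lr_l^{2i}.$$
Lagrange interpolation is exact in degree at most $j$, so $b_i=0$ for $i\le j$. For $i>j$, the inequality $\kappa s^{2i}\le\varepsilon r^{2i}$ gives
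$$|b_i|\le\varepsilon r^{2i}(1+4^i+28^j)\le\varepsilon(28r^2)^i.$$
Now use (5), (9), and $d_i^i\le\sqrt N$. For large $B$,
$$\Bigl|\int fD\Bigr|\le\sum_{i>j}\varepsilon\sqrt N\,(308\lambda^2r^2)^i\|f\|_1\le\sum_{i>j}(308/B)^i\|f\|_1\le\frac12\|f\|_1.$$
Thus Lemma 3 applies to $D$. Let $g_m$ be the functions it provides.

**Step 2: An envelope for clean densities.** Let
$$H=2+\kappa q_{2s}+\sum_l|c_l|q_{r_l}.$$
By (6) and Lemma 1, for unit $a$ and large $B$,
$$\int\bigl(e^{R^2\langle a,\theta\rangle^2}-1\bigr)\,2H\le\frac4{50}+6\cdot29^j\kappa\,e^{j/8}\le1.$$
Every probability density bounded by $2H$ is therefore clean.

By Lemma 4(3) and (8), it suffices to find an accepted density of the form
$$u=h+\eta\mathbf 1_Sq_r,\qquad0\le h\le H,\qquad\eta\in\{\varepsilon/2,\varepsilon\}.\tag{10}$$
Indeed, $\int h\ge1-\varepsilon\ge1/2$, so $h/\int h\le2H$ is then clean.

**Step 3: Unlifted families.** Set
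$$u=c_\star+\mathbf 1_S\Bigl(\varepsilon q_r+\kappa q_{2s}+\sum_l[-c_l]_+q_{r_l}\Bigr),$$
where the constant $c_\star$ makes $\int u=1$. Since $\varepsilon\le\kappa$, we have $1/2\le c_\star\le1$ for large $B$. Thus $u$ has the form (10) with $\eta=\varepsilon$.

For each $m$, consider
$$u_m=u-D+g_m=c_\star+g_m+\mathbf 1_S\sum_l[c_l]_+q_{r_l}.$$
This function lies between $0$ and $H$, and it has the same integrals as $u$ against $E_m$. Hence $u_m$ is a clean probability density, and $\mu[u_m]\in\mathcal H_m$. Because the constraint is unlifted, this membership means that $\int u_mw_m\in K_m$. It follows that $\int uw_m\in K_m$ for every $m$, so $u$ is accepted. This proves (b).

**Step 4: Lifted families with $k=1$.** We show that $Q\ge\varepsilon q_r-1/2$. Fix $0\le x\le s$ and a unit vector $v$, and write $\tau=\langle\theta,v\rangle$. If $\tau\le0$, then $P_{xv}(\theta)\le1$. If $\tau>0$, then
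$$\|\theta-xv\|^4\ge(1-2s\tau)^2\ge1-4s\tau=\|\theta-2sv\|^2-4s^2\ge(1-5s^2)\|\theta-2sv\|^2.$$
The last step uses $\|\theta-2sv\|^2\ge(1-2s)^2\ge4/5$. In this case,
$$P_{xv}(\theta)^2\le(1-5s^2)^{-d/2-1}P_{2sv}(\theta)\le e^{6ds^2}P_{2sv}(\theta).$$
Since $ds^2=1+j\le2j$, averaging over $v$ and applying Jensen's inequality gives $q_x\le1+e^{6j}\sqrt{q_{2s}}$. Therefore, for large $B$,
$$\sum_l|c_l|q_{r_l}\le28^j\kappa+\kappa(28e^6)^j\sqrt{q_{2s}}\le28^j\kappa+(28e^6)^{2j}\kappa+\kappa q_{2s}\le\frac12+\kappa q_{2s}.$$

This proves the bound on $Q$, and in particular $D\ge-1/2$. By Lemma 3(2), $u=1+\frac12(D-\int D)$ is accepted. We can write $u=h+\frac\varepsilon2\mathbf 1_Sq_r$ with
$$h=1-\frac12\int D+\frac12\mathbf 1_S(Q-\varepsilon q_r).$$
Since $|\int D|\le1/2$, we have $1/2\le h\le H$. Thus (10) holds, which proves (a). ∎

### C.2 Proof of Corollary 1

Since $N\ge d^{2j}$, Proposition 1 gives the upper bound with one constraint. If $j=\Lambda$, the lower bound is Lemma 4(2), because $\varepsilon^{-1/(2\Lambda)}\le\sqrt e$. Otherwise $\alpha<2j+2$. The right-hand side of (1) is $d^{2j+2-o(1)}$, so Theorem 2 applies for large $d$. ∎

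### C.3 Proof of Corollary 2

Write $L=\log(1/\varepsilon)$ and $j=\lfloor L/b\rfloor$, where $b\ge1$ will depend only on $A$. Take $\varepsilon_A\le e^{-b}$. Then $L/(2b)\le j\le L/b$ and $\Lambda\le2L$, so
$$\sqrt{k+j}\ \varepsilon^{1-\frac1{2j}}\ge\frac{e^{b/2}}{2\sqrt b}\ \varepsilon\sqrt{k+\Lambda}.$$
For large $b$, the conclusion of Theorem 2 contradicts the assumed risk bound. Hence (1) fails.

We may assume $N\le d^\Lambda$, since otherwise there is nothing to prove. Then $\lambda^2(k+j)\lesssim d^{3/5}\log^2d$, while $\varepsilon^{1/j}\ge e^{-2b}$. Since $d\ge\Lambda^5$, taking $\varepsilon_A$ small makes the base of the power in (1) at least $d^{1/3}$. The failure of (1) now gives
$$N\ge d^{(2j+2)/3}\ge d^{2L/(3b)}.$$
The converse is Proposition 1 with $i=\Lambda$. ∎

## Appendix D: Proof of Theorem 3

Redefine $\mu[u]$ as the law of $(x,y)=(\xi R\theta,\xi)$, and replace $\mathcal G$ by $\mathcal G^\pm$. The clean densities are unchanged. The construction of $E_m$, implication (7), and Lemma 3 remain valid as written.

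For large $C$, the assumption on $\Psi$ excludes the cases $r\sqrt d<64$ in Appendix B.2 and $t<4096$ in Appendix C.1. Appendix B.2 or Step 4 of Appendix C.1 therefore supplies a line $V=\mathbb Rv$, with $\|v\|=1$, and an accepted density
$$u=h+\eta\mathbf 1_Sq_r,\qquad\varepsilon/4\le\eta\le\varepsilon,\qquad\int_Sq_r\ge7/8.$$
Here $h/\int h$ is clean, and $h$ is even because $S$ is symmetric. Put $\Delta=Rr$. In both constructions $\varepsilon\Delta\asymp\Psi$, so $\Delta\ge64T$ for large $C$.

**Adding a signal.** Let $\gamma=\min\{1/2,\eta\Delta/25\}$. The density $u_1=1+2\gamma\operatorname{sign}\langle v,\theta\rangle$ is at most $2$, so it is clean. Define
$$\tilde\mu=\nu=\mu\Bigl[\frac{u+u_1}2\Bigr],\qquad\mu=\mu\Bigl[\frac{h+u_1}{1+\int h}\Bigr].$$
By convexity, $\nu\in\mathcal H$ and $\mu\in\mathcal G^\pm$. Also $\nu\ge(1-\varepsilon)\mu$. Since $h$ is even, $\mathbb E_\mu[yx]=\delta v$ with
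$$\delta=\frac{2\gamma R\int|\langle v,\theta\rangle|}{1+\int h}\in\Bigl[\frac\gamma{11},\frac\gamma6\Bigr].$$
Here we used $\sqrt{2/\pi}\le\sqrt d\int|\langle v,\theta\rangle|\le1$ and $1/2\le\int h\le1$. In particular, $\delta\le\eta\Delta/150$ and $\delta\ge\min\{1/22,\varepsilon\Delta/1100\}\ge\varepsilon/25$.

**The robust decision misses the signal.** Suppose that $\langle\beta,v\rangle\ge1/4$. Under $P_{-rv}$, Chebyshev's inequality gives $\langle\beta,\theta\rangle\le-r/8$ with probability at least $1-\Delta^{-2}\ge3/4$. The part of this event inside $S$ therefore has $q_r$-mass at least $3/8-1/8=1/4$.

Since $\ell_\beta-T=\max\{-y\langle\beta,x\rangle,-T\}$, the clean part of $\nu$ contributes at least $-\delta$ to $\mathbb E_\nu\ell_\beta-T$. Adding the outlier part gives
$$\mathbb E_\nu\ell_\beta-T\ge-\delta+\frac\eta2\Bigl(\frac\Delta{32}-T\Bigr)\ge-\frac{\eta\Delta}{150}+\frac{\eta\Delta}{128}>0.$$
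The decision $\beta=0$ has worst-case risk exactly $T$. Every minimizer $\hat\beta$ of (OR-WDRO) must therefore satisfy $\langle\hat\beta,v\rangle<1/4$. Consequently,
$$\mathbb E_\mu\ell_{\hat\beta}\ge T-\delta\langle\hat\beta,v\rangle\ge T-\delta/4.$$

**The decision $v$ does better.** The inequality $[z-T]_+\le e^{z^2-T^2}$ gives
$$\mathbb E_\mu\ell_v=T-\delta+\mathbb E_\mu[\,y\langle v,x\rangle-T\,]_+\le T-\delta+2\varepsilon^9\le T-\frac{3\delta}4,$$
because $2\varepsilon^9\le\varepsilon/100\le\delta/4$. The excess risk of $\hat\beta$ is thus at least $\delta/2\gtrsim\min\{1,\Psi\}$. ∎
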